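\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{booktabs}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\rL{\mathrm{L}}
\def\rS{\mathrm{S}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\q}{\mathfrak{q}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Switching Hamiltonian Monte Carlo without refreshment:\\ ergodicity and sharp rates for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

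\begin{document}
\maketitle

\begin{abstract}
Switching Hamiltonian Monte Carlo has two sources of randomness, velocity refreshments and changes of regime. We ask whether the second is enough. We give a rank condition under which the sampler converges without refreshment, and show that every smooth bounded positive density splits into two components that satisfy it. For Gaussian mixtures we obtain a necessary and sufficient algebraic condition for ergodicity. We then determine the speed of convergence. For almost every Gaussian mixture in $\R^d$, the total variation error from a warm start is $\exp(-\Theta(\lambda t+t^{2/(k+2)}))$, uniformly in the refreshment rate $\lambda\in[0,1]$. Here $k\in\{1,\dots,d\}$ is an explicit index of the covariance matrices. For two components and $\lambda=0$, convergence is exponential exactly when the covariances are equal and a Kalman condition holds.
\end{abstract}

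{\small\noindent\textbf{\textit{AMS subject classifications.}} 65C05, 60J25, 37A25, 93B05}

\section{Introduction}

A sampler built on Hamiltonian dynamics needs a mechanism that changes the energy. In randomized Hamiltonian Monte Carlo (RHMC) \cite{BS17}, the velocity is refreshed at the times of a Poisson process of rate $\lambda$. Sharma \cite{Sha26} combined RHMC with the regime-switching construction of Tretyakov \cite{Tre25} to sample from finite mixtures. The particle moves in the potential $U_i$ of one component at a time, and the label $i$ jumps at position-dependent rates. That paper establishes geometric ergodicity for $\lambda>0$ and, for large enough $\lambda$, second-order bias of a splitting integrator.

A switch from $i$ to $j$ leaves the position and the velocity untouched, but it changes the energy by $U_j-U_i$. It is therefore natural to ask whether the sampler still works when $\lambda=0$, and how fast. Our answers are the following.
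\begin{itemize}
\item[(i)] We prove convergence in total variation at $\lambda=0$ under a rank condition. For Gaussian mixtures we characterize ergodicity completely (Theorem~\ref{thm_erg}). Every failure is explained by a conserved polynomial of degree at most four, and degree four can be needed.
\item[(ii)] For almost every Gaussian mixture we prove upper and lower bounds on the warm-start error of the form
\[
\exp\big(-\mathrm{const}\cdot(\lambda t+t^{2/(k+2)})\big),
\]
with constants independent of $\lambda\in[0,1]$ (Theorem~\ref{thm_rate}). The index $k$ is the largest number of principal axes of one component on whose span that component has heavier tails than all the others. The test mixture of \cite{Tre25,Sha26} has $k=1$, so without refreshment its error is $\exp(-\Theta(t^{2/3}))$.
\end{itemize}

Let us place these results in the literature. The known rates for RHMC, in $L^2$ \cite{ADNR21,LW22} and in entropy \cite{MW26,MSWW26}, draw their dissipation from the refreshment. They must, since RHMC conserves energy when $\lambda=0$. The subgeometric rates of \cite{ADW21} also use refreshment and concern heavy-tailed targets. The corresponding question for the zigzag process was answered in \cite{BRZ19}; there the velocity jumps, whereas here it is continuous. For general switched flows, bracket conditions give absolutely continuous components \cite{BH12} and, on compact spaces with an accessible point, exponential convergence \cite{BLMZ15}. We use the local result of \cite{BH12}, but our rates are decided at infinity, where those theorems give no information. The closest quantitative work concerns kinetic equations with degenerate collision rates \cite{HL15,DHHM22}, and we compare with it at the end of Section~\ref{sec_main}. We know of no earlier ergodicity criterion or rate for switching HMC at $\lambda=0$.

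We write $z=(x,v)\in\R^{2d}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the complex space $L^2(\mu)$. Positive constants $c,C$ may change from line to line. They depend only on the mixture, the switching rates and the refreshment angle, unless a subscript indicates otherwise. As in \cite{Sha26}, $\|\nu\|_{\mathrm{TV}}=\sup_{|f|\le1}|\nu(f)|$.

\section{Switching Hamiltonian dynamics}

Let $m\ge2$. We absorb the weights and the normalizing constant into the potentials, so that the target density is $\sum_{i=1}^m e^{-U_i}$. Put
\[
H_i(z)=U_i(x)+\tfrac12|v|^2,\qquad \rho_i=e^{-H_i},\qquad \mu(\der z,\{i\})=\rho_i(z)\der z,\qquad p_i=\frac{e^{-U_i}}{\sum_je^{-U_j}} .
\]
The process $(X,V,\s)$ of \cite{Sha26} follows the Hamiltonian flow $\Phi^i_t$ of $H_i$ while $\s=i$, and $\s$ jumps from $i$ to $j$ at rate $\q_{ij}(X)$. At rate $\lambda\geq0$, the velocity is replaced by $\cos(\phi)V+\sin(\phi)Z$, where $Z\sim\mathcal N(0,I)$ and $\phi\in(0,\pi/2]$ is fixed.

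\begin{assumption}\label{as_rates}
The $U_i$ are smooth and bounded below. The rates are continuous, and there are constants $\q_*,\q^*>0$ such that, for $i\ne j$,
\[
\q_{ij}e^{-U_i}=\q_{ji}e^{-U_j},\qquad \q_*p_j\le \q_{ij}\le \q^* .
\]
\end{assumption}

This assumption is in force throughout. It covers the Gibbs rates $\q_{ij}=\q_*p_j$ and the Metropolis rates $\q_{ij}=\q_*\min(1,e^{U_i-U_j})$. With $\q_i=\sum_{j\ne i}\q_{ij}$, it gives for all $j\neq i$
\begin{equation}\label{eq_rates}
\q_{ij}\le \q^*e^{U_i-U_j},\qquad \q_i\ge\frac{\q_*}{1+e^{U_j-U_i}},\qquad \q_{ij}\ge\frac{\q_*}{m}\ \text{ wherever } U_j=\min_lU_l .
\end{equation}

Let $\{F,G\}=\nabla_vF\cdot\nabla_xG-\nabla_xF\cdot\nabla_vG$, and write $f_i=f(\cdot,i)$. The transition semigroup $P_t$ on $L^2(\mu)$ has generator
\[
\cA_\lambda=\rL+\rS+\lambda(\cR-I),\qquad (\rL f)_i=\{H_i,f_i\},\qquad (\rS f)_i=\sum_{j\ne i}\q_{ij}(f_j-f_i).
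\]
Here $\rL$ is the skew-adjoint generator of the unitary group $f_i\mapsto f_i\circ\Phi^i_t$, and $\cR$ is the refreshment operator. Both $\rS$ and $\cR$ are bounded and self-adjoint. The eigenvalues of $\cR$ on Hermite polynomials in $v$ are the powers of $\cos\phi$. Hence $(1-\cos\phi)(I-\Pi_v)\le I-\cR\le I$, where $\Pi_v$ averages over the velocity. Setting $D_i=\sum_{j\neq i}\q_{ij}|f_j-f_i|^2$, we have
\begin{equation}\label{eq_form}
\cE(f):=-\langle f,\rS f\rangle=\frac12\sum_i\int D_i\rho_i\der z,\qquad |(\rS f)_i|^2\le \q_iD_i .
\end{equation}
We measure convergence by
\[
\delta_\lambda(t)=\sup_{|f|\le1}\|P_tf-\mu(f)\| .
\]
By duality, $\|\nu P_t-\mu\|_{\mathrm{TV}}\le\delta_\lambda(t)\,\|\der\nu/\der\mu\|$ for every initial law $\nu$ with a density in $L^2(\mu)$. Up to a factor $2$, $\delta_\lambda(t)$ is the best constant in this inequality.

\paragraph{Brackets.} Let $\cI$ be the smallest linear space of functions that contains the constants and the differences $U_i-U_j$ and is stable under every $\{H_i,\cdot\}$. By the Jacobi identity, $\cI$ is closed under brackets. Let $\cP$ consist of the elements of $\cI$ that depend only on $x$. For $f,g\in\cP$,
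\begin{equation}\label{eq_gamma}
\{H_i,f\}=v\cdot\nabla f\in\cI,\qquad \{v\cdot\nabla f,g\}=\nabla f\cdot\nabla g\in\cP .
\end{equation}
Define the open set
\[
\Omega=\big\{x\in\R^d:\ \text{the vectors }\nabla f(x),\ f\in\cP,\text{ span }\R^d\big\}.
\]

\begin{lemma}\label{lem_local}
Let $z_0\in\Omega\times\R^d$. There are regimes $i_1,\dots,i_n$ with $i_l\ne i_{l+1}$, bounded open sets $O\ni z_0$ and $O'\ne\emptyset$, and $c_{z_0}>0$ with the following property. For every $z\in O$, the image of Lebesgue measure on the simplex $\{t_l>0,\ \sum_l t_l=1\}$ under
\[
\mathbf t\mapsto\Phi_{\mathbf t}(z):=\Phi^{i_n}_{t_n}\circ\dots\circ\Phi^{i_1}_{t_1}(z)
\]
is at least $c_{z_0}$ times Lebesgue measure on $O'$.
\end{lemma}
\begin{proof}
The vector fields $\{f,\cdot\}$ and $\{v\cdot\nabla f,\cdot\}$, $f\in\cP$, span $\R^{2d}$ at $z_0$. Hence so do the differences and iterated brackets of the fields $\{H_i,\cdot\}$. Under this condition, \cite[Theorem~4]{BH12}, which goes back to \cite{SJ72}, gives a sequence of regimes for which $\mathbf t\mapsto\Phi_{\mathbf t}(z_0)$ has a surjective differential at some point of the simplex. Merge equal consecutive regimes, apply the inverse function theorem with $z$ as a parameter, and change variables.
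\end{proof}

\section{Gaussian mixtures}

A Gaussian mixture has $U_i(x)=\frac12(x-b_i)\cdot A_i(x-b_i)+\mathrm{const}_i$, with means $b_i$ and positive definite precision matrices $A_i$. In an orthonormal eigenbasis $e_1,\dots,e_d$ of $A_i$, with eigenvalues $\omega_1^2,\dots,\omega_d^2$, the flow $\Phi^i_t$ reads
\begin{equation}\label{eq_orbit}
y_l(t):=e_l\cdot(x(t)-b_i)=a_l\sin(\theta_l+\omega_lt),
\end{equation}
with amplitudes $a_l\geq 0$ and phases $\theta_l$. Its linear part is $e^{tJ_i}$, where $J_i=\left(\begin{smallmatrix}0&I\\-A_i&0\end{smallmatrix}\right)$. The function
\[
r(z,i)=r_i(z)=(1+H_i(z)-\min H_i)^{1/2}
\]
is constant along $\Phi^i_t$ and comparable to $1+|z|$, and $\mu(r>R)\le Ce^{-R^2/2}$.

\subsection{The spaces $\cK$ and $\cJ$}

Let $\cK$ be the smallest subspace of $\R^d$ that contains all $b_i-b_j$ and is invariant under all $A_i$. Write $N\circ N'=NN'+N'N$. Let $\cJ$ be the smallest linear space of symmetric matrices that contains all $A_i-A_j$ and, whenever it contains $N$, also contains $N^2$ and all $N\circ A_i$. Every element of $\cJ$ leaves $\cK$ and $\cK^\perp$ invariant.

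A linear space of symmetric matrices that is closed under squaring is called a Jordan algebra. It is closed under $\circ$ and under polynomials without constant term. It therefore contains the orthogonal projection $P$ onto the sum of the ranges of its elements, because $P$ is such a polynomial in the sum of the squares of a basis. We call $P$ its unit. Every element satisfies $N=PNP$.

\subsection{The dominance index}

Let $k$ be the largest dimension of a subspace $E\subset\R^d$ such that, for some $i$,
\begin{equation}\label{eq_k}
A_iE=E\quad\text{and}\quad u\cdot(A_j-A_i)u>0\ \text{ for all }u\in E\setminus\{0\}\text{ and all }j\ne i .
\end{equation}
Far out along $E$, regime $i$ has by far the lowest potential and is hard to leave.

\begin{assumption}\label{as_gen}
The mixture is Gaussian, $\cK=\R^d$, and one of the following holds.
\begin{itemize}
\item[(a)] All the $A_i$ are equal.
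\item[(b)] For each $i$, all principal minors of the matrices $A_j-A_i$, $j\ne i$, in the eigenbasis of $A_i$ are non-zero, and the frequencies of $A_i$ satisfy
\begin{equation}\label{eq_dio}
|n\cdot\omega|\ge c\,|n|^{1/2}\prod_{l=1}^d(1+|n_l|)^{-1},\qquad n\in\mathbb Z^d\setminus\{0\}.
\end{equation}
\end{itemize}
\end{assumption}

Assumption~\ref{as_gen} holds, with alternative (b), for Lebesgue-almost every $(A_i,b_i)_{i\le m}$. Indeed, the $\omega$ in a bounded set that violate \eqref{eq_dio} with $c=1$ for a given $n$ have measure at most $C|n|^{-1/2}\prod_l(1+|n_l|)^{-1}$. This is summable, so the Borel--Cantelli lemma applies. Given $A_i$, each minor is a non-zero polynomial in $A_j$. Finally, \eqref{eq_dio} forces simple spectrum, so almost every $b_1-b_2$ is a cyclic vector of $A_1$.

In case (a), $k=0$. In case (b), $k\ge1$. To see this, let $e$ be an eigenvector of $A_i$ for the smallest eigenvalue among all the matrices. Then $e\cdot(A_j-A_i)e$ is non-negative and non-zero for each $j\neq i$.

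\section{Main Results}\label{sec_main}

The first theorem says when the refreshment can be removed.

\begin{theorem}[Ergodicity without refreshment]\label{thm_erg}
Let $\lambda=0$. If $\Omega$ has full Lebesgue measure, then
\begin{equation}\label{eq_tv}
\lim_{t\to\infty}\|P_t((z,i),\cdot)-\mu\|_{\mathrm{TV}}=0\quad\text{for $\mu$-almost every }(z,i).
\end{equation}
For a Gaussian mixture the following are equivalent:
\begin{itemize}
\item[(i)] \eqref{eq_tv} holds;
\item[(ii)] $\mu$ is ergodic;
\item[(iii)] no non-constant polynomial in $z$ of degree at most four is conserved by all the flows $\Phi^i$;
\item[(iv)] $\cK=\R^d$, or some $N\in\cJ$ has only simple non-zero eigenvalues on $\cK^\perp$.
\end{itemize}
\end{theorem}

An example at the end of Subsection~\ref{sec_erg} shows that four cannot be replaced by three. The first assertion also applies to targets that are not given as mixtures.

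\begin{corollary}\label{cor_bit}
Let $e^{-U}$ be a probability density with $U$ smooth and bounded below. Let $W(x)=\frac12x\cdot Nx$, where $N$ is symmetric with simple non-zero eigenvalues. Then $U_1=U+\log(1+e^{W})$ and $U_2=U+\log(1+e^{-W})$ satisfy $e^{-U_1}+e^{-U_2}=e^{-U}$, and \eqref{eq_tv} holds with $\lambda=0$.
\end{corollary}

The second theorem is our main result.

\begin{theorem}[Sharp rate]\label{thm_rate}
Let Assumptions~\ref{as_rates}--\ref{as_gen} hold. There are $c,C>0$ such that, for all $t\ge0$ and $\lambda\in[0,1]$,
\[
c\exp\Big(-C\big(\lambda t+t^{\frac2{k+2}}\big)\Big)\le\delta_\lambda(t)\le C\exp\Big(-c\big(\lambda t+t^{\frac2{k+2}}\big)\Big).
\]
The lower bound holds for every Gaussian mixture.
\end{theorem}

Thus the time needed to reach a small error $\varepsilon$ is of order
\[
\min\big\{\lambda^{-1}\log(1/\varepsilon),\ (\log(1/\varepsilon))^{1+k/2}\big\},
\]
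which stays bounded as $\lambda\downarrow0$. The exponent has a simple origin. An orbit of amplitude $R$ in the subspace $E$ of \eqref{eq_k} is likely to switch only when $k$ oscillators are near zero together, which happens for a fraction $R^{-k}$ of the time. Such orbits have mass $e^{-\Theta(R^2)}$, and $R^2=tR^{-k}$ gives $R^2=t^{2/(k+2)}$.

The upper bound rests on three lemmas, all under Assumptions~\ref{as_rates}--\ref{as_gen}. Given $T,\gamma>0$, put
\[
G_i=\{z:\ U_i(x)-\min\nolimits_jU_j(x)\ge\gamma|z|\},
\]
and call regime $i$ \emph{exposed} at $z$ if $\mathrm{Leb}\{t\in[0,T]:\Phi^i_t(z)\in G_i\}\ge\gamma$. From a distant point of $G_i$, one switch removes a large amount of energy.

\begin{lemma}\label{lem_exposed}
There are $T,\gamma,\ell_0>0$ such that, at every $z$ with $|z|\ge\ell_0$, at most one regime is not exposed. In case (a), all regimes are exposed at such $z$.
\end{lemma}

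\begin{lemma}\label{lem_time}
There is $C_1$ such that $\int_0^{C_1r_i(z)^k}\q_i(\Phi^i_t(z))\der t\ge1$ for all $z$ and $i$.
\end{lemma}

\begin{lemma}\label{lem_weighted}
There is $C$ such that, for all $R\ge1$, $\sigma\in\R$ and $f$ in the domain of $\rL$,
\[
\int r^{-k}|f|^2\der\mu\le C\Delta,
\]
where $g=(\cA_0-\ii\sigma)f$ and
\[
\Delta=\cE(f)+|\mu(f)|^2+\|f\one_{r>R}\|^2+\|g\|^2+R^k\|g\one_{r\le R}\|^2 .
\]
\end{lemma}

For two components, exponential convergence can be characterized with no genericity assumption.

\begin{corollary}\label{cor_two}
For a mixture of two Gaussians, $\delta_0(t)$ decays exponentially if and only if $A_1=A_2$ and the vectors $A_1^n(b_1-b_2)$, $0\le n<d$, span $\R^d$.
\end{corollary}

The non-resonance condition \eqref{eq_dio} cannot be omitted from Theorem~\ref{thm_rate}.

\begin{proposition}\label{prop_poly}
Let $d\ge2$, let $A_1$ be a multiple of the identity, and let $A_j-A_1$ be positive definite for all $j\ne1$. Then $\delta_0(t)\ge c(1+t)^{-C}$.
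\end{proposition}

We now compare the method with earlier ones. For linear Boltzmann equations, Han-Kwan and L\'eautaud \cite{HL15} characterize exponential decay through averages of the collision rate along orbits. Dietert, H\'erau, Hutridurga and Mouhot \cite{DHHM22} obtain quantitative rates by transporting a local Poincar\'e-type inequality along orbits. Their Example~1.4 observes that a harmonic orbit of radius $R$ spends a fraction $1/R$ of its time near the origin, which is the mechanism behind our case $k=1$. Steps~1 and~3 of the proof of Lemma~\ref{lem_weighted} follow this general plan.

The new difficulty is that a switch does not thermalize anything. At a given $z$, the form $\cE$ only compares the $m$ numbers $f_i(z)$. Frequent switching could in principle keep the particle at high energy, and it can even coexist with conserved quantities. Lemma~\ref{lem_exposed} and detailed balance rule this out. To pass from Lemma~\ref{lem_weighted} to decay in time, we use Wei's theorem \cite[Theorem~1.3]{Wei21}: if $\mathcal B$ generates a strongly continuous contraction semigroup on a Hilbert space, then
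\begin{equation}\label{eq_wei}
\|e^{t\mathcal B}\|\le e^{\pi/2-\Psi t},\qquad\Psi=\inf\{\|(\mathcal B-\ii\sigma)f\|:\ \sigma\in\R,\ f\in D(\mathcal B),\ \|f\|=1\}.
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm_erg}}\label{sec_erg}

\begin{proof}[Proof of the first assertion]
We first show that $\mu$ is ergodic for $P_s$, for every $s>0$. Let $f\in L^2(\mu)$ satisfy $P_sf=f$. The function $t\mapsto\|P_tf\|$ is periodic and non-increasing, hence constant. Since
\[
\|f\|^2-\|P_tf\|^2=2\int_0^t\cE(P_{t'}f)\der t',
\]
the function $u(t,z)=(P_tf)_i(z)$ does not depend on $i$. Thus $\rS P_tf=0$, and $\partial_tu=\{H_i,u\}$ in distributions for every $i$.

The smooth vector fields that annihilate a distribution form a Lie algebra, so $\{F,u\}=0$ for all $F\in\cI$. Taking $F\in\cP$ gives $\nabla_vu=0$ on $(0,\infty)\times\Omega\times\R^d$. As $\Omega$ has full measure, $u=u(t,x)$ almost everywhere. The equation $\partial_tu=v\cdot\nabla_xu$, which holds on the whole space, now forces $u$ to be constant.

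Take $O,O'$ and $i_1,\dots,i_n$ from Lemma~\ref{lem_local}. The rates are bounded, and bounded below on compact sets. For a start in $\mathcal C=O\times\{i_1\}$, the event that exactly these regimes are visited up to time $1$ therefore has a density on the simplex that is bounded below. So $\mathcal C$ is a small set for $P_1$, and $\mu(\mathcal C)>0$.

The points from which the $P_1$-chain almost surely visits $\mathcal C$ infinitely often form an absorbing set. It has full $\mu$-measure by Birkhoff's theorem. On this set the chain is positive Harris recurrent, and it is aperiodic because all its powers are ergodic. Such a chain converges in total variation from every point \cite[Theorem~13.3.3]{MT09}. The distance to $\mu$ is non-increasing in $t$, so \eqref{eq_tv} follows.
\end{proof}

If $f\in\cP$ has $\nabla f=Nx+b$, then iterating $g\mapsto\frac12\nabla f\cdot\nabla g$ from $g=f$ and using \eqref{eq_gamma} shows that
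\begin{equation}\label{eq_krylov}
\cP\text{ contains functions with gradients }N^n(Nx+b),\quad n\ge0 .
\end{equation}
In Corollary~\ref{cor_bit} we have $W=U_1-U_2\in\cP$, and $Nx$ is a cyclic vector of $N$ for almost every $x$. This proves the corollary. We turn to Gaussian mixtures, for which $\cI$ consists of polynomials of degree at most two.

\begin{lemma}\label{lem_alg}
Every $N\in\cJ$ is the Hessian of an element of $\cP$, and $u\cdot x\in\cP$ for every $u\in\cK$. In particular, $\Omega=\R^d$ if $\cK=\R^d$.
\end{lemma}
\begin{proof}
Let $\cJ'$ be the space of Hessians of elements of $\cP$. It contains all $A_i-A_j$, and it is a Jordan algebra by \eqref{eq_krylov}. Let $P$ be its unit, put $P^\perp=I-P$, and take $f\in\cP$ with $\nabla f=Px+b$. Then $|\nabla f|^2=|P(x+b)|^2+\mathrm{const}$. The claims are invariant under translations, so we may assume $|Px|^2\in\cP$. By \eqref{eq_gamma}, $Px\cdot Pv\in\cI$.

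The operator $\{Px\cdot Pv,\cdot\}=Px\cdot\nabla_x-Pv\cdot\nabla_v$ has eigenvalues $-2$, $1$, $2$ on
\[
h_{-2}=\tfrac12|Pv|^2,\qquad h_1=Px\cdot A_i(P^\perp x-b_i),\qquad h_2=\tfrac12Px\cdot A_iPx,
\]
respectively, and it annihilates $H_i-h_{-2}-h_1-h_2$. Apply it once, twice and three times to $H_i$ and solve the Vandermonde system. This gives $h_1,h_2\in\cP$.

The Hessian $N=PA_iP^\perp+P^\perp A_iP$ of $h_1$ satisfies $N=PNP=0$, so $A_i$ commutes with $P$. The Hessian of $h_2$ is then $PA_i$. For $N\in\cJ'$ we get $N\circ A_i=N\circ(PA_i)\in\cJ'$. Hence $\cJ\subset\cJ'$.

Let $\cK'=\{u:u\cdot x\in\cP\}$. Since $\{H_i,\{H_i,u\cdot x\}\}=-A_iu\cdot(x-b_i)$, this space is invariant under $A_i$, and hence under $A_i^{-1}$. From $h_1=-A_iPb_i\cdot x$ we get $Pb_i\in\cK'$. The quadratic part of $U_i-U_j$ is the difference of the corresponding functions $h_2$, so its linear part lies in $\cP$. Thus $A_ib_i-A_jb_j\in\cK'$. Subtracting $A_iPb_i-A_jPb_j$ and using $A_iP^\perp=A_jP^\perp$, we obtain $A_iP^\perp(b_i-b_j)\in\cK'$. Hence $b_i-b_j\in\cK'$, and $\cK\subset\cK'$.
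\end{proof}

\begin{proof}[Proof of the equivalences]
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

(iv)$\Rightarrow$(i). Lemma~\ref{lem_alg} covers the case $\cK=\R^d$. Otherwise take $N$ as in (iv) and $f\in\cP$ with $\nabla f=Nx+b$. For almost every $x$, the projection of $Nx+b$ to $\cK^\perp$ is cyclic for $N|_{\cK^\perp}$. By \eqref{eq_krylov} and Lemma~\ref{lem_alg}, such an $x$ lies in $\Omega$.

(iii)$\Rightarrow$(iv). Suppose that (iv) fails. In regime $i$, the projection of $(x-b_1,v)$ to $\cK^\perp\times\cK^\perp$ solves $\dot z=J_iz$. We restrict all matrices to $\cK^\perp$ and construct a conserved polynomial for these linear flows. Let $P$ be the unit of the restricted algebra $\cJ$. Since $P\circ A_i\in\cJ$, each $A_i$ commutes with $P$. The $A_i$ also agree on $\ker P$. If $P\ne I$, then $|P^\perp v|^2+x\cdot A_1P^\perp x$ is conserved.

Now let $P=I$, so that $I,A_i\in\cJ$. We use the Casimir function of the Tits--Kantor--Koecher Lie algebra of $\cJ$ \cite{Koe67}, and check what is needed directly. Let $[\cJ,\cJ]$ be the span of the commutators, and put
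\[
\mathfrak l=\left\{\begin{pmatrix}B&N\\N'&-B^\top\end{pmatrix}:\ N,N'\in\cJ,\ B\in\cJ+[\cJ,\cJ]\right\}.
\]
We have $[[N_1,N_2],N_3]=N_1\circ(N_2\circ N_3)-N_2\circ(N_1\circ N_3)$. Hence
\[
\left[J_i,\begin{pmatrix}B&N\\N'&-B^\top\end{pmatrix}\right]=\begin{pmatrix}N'+NA_i&-B-B^\top\\-A_iB-B^\top A_i&-N'-A_iN\end{pmatrix}\in\mathfrak l .
\]
The space $\mathfrak l$ is closed under transposition. Its Frobenius complement is therefore also its complement for the form $\tr(MM')$, and is stable under $[J_i,\cdot]$ as well. So the Frobenius projection $\pi$ onto $\mathfrak l$ commutes with $[J_i,\cdot]$. The matrix
\[
M(z)=\begin{pmatrix}xv^\top&-xx^\top\\vv^\top&-vx^\top\end{pmatrix}
\]
satisfies $\dot M=[J_i,M]$ along $\dot z=J_iz$, and so does $\pi M$. Therefore all the flows conserve
\[
\Lambda(z)=-\tfrac12\tr\big((\pi M(z))^2\big)=\tr\big(\pi_\cJ(xx^\top)\pi_\cJ(vv^\top)\big)-|\pi_\cJ(xv^\top)|^2+|\pi_{[\cJ,\cJ]}(xv^\top)|^2,
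\]
where the projections and norms are again Frobenius. It remains to see that this homogeneous quartic is not zero.

Choose $N\in\cJ$ with the largest number of distinct eigenvalues. As (iv) fails and $I\in\cJ$, it has a spectral projection $P_0\in\cJ$ of rank $n\ge2$. For $N'\in\cJ$ we have $2P_0N'P_0=P_0\circ(P_0\circ N')-P_0\circ N'\in\cJ$. This matrix is a multiple of $P_0$, since otherwise $N+\varepsilon P_0N'P_0$ would have more distinct eigenvalues than $N$ for small $\varepsilon$. For orthonormal $x,v$ in the range of $P_0$, it follows that $\pi_\cJ(xx^\top)=\pi_\cJ(vv^\top)=P_0/n$ and $\pi_\cJ(xv^\top)=0$. Thus $\Lambda(x,v)\ge1/n$.
\end{proof}

\paragraph{Degree four is needed.} The real Clifford algebra on eight generators provides symmetric anticommuting $16\times16$ matrices $\Gamma_1,\dots,\Gamma_8$ with $\Gamma_i^2=I$, which generate the full matrix algebra. Take nine centred Gaussians with $A_i=I+\Gamma_i/2$ for $i\le8$ and $A_9=I$. Each element of $\cJ=\mathrm{span}(I,\Gamma_1,\dots,\Gamma_8)$ has at most two eigenvalues, so the process is not ergodic. A conserved polynomial has zero bracket with $x\cdot v$, $|x|^2$ and $x\cdot\Gamma_ix$, which lie in $\cI$. If its degree is at most three, the first condition makes it $x\cdot Bv+\mathrm{const}$. The second makes $B$ antisymmetric, and the third makes $B$ commute with every $\Gamma_i$. Hence $B=0$.

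\subsection{Proof of Theorem~\ref{thm_rate}}

\begin{proof}[Proof of Lemma~\ref{lem_exposed}]
In case (a) put $p=1$ and $F_i(z)=\max_jA_1(b_j-b_i)\cdot x$. In case (b) put $p=2$ and $F_i(z)=\max_j\frac12x\cdot(A_i-A_j)x$. In both cases $F_i$ is homogeneous of degree $p$, and
\[
U_i-\min\nolimits_jU_j\ge F_i-C(1+|x|)^{p-1}.
\]
Fix $\zeta=(\xi,\eta)\ne0$, and call $i$ bad if $F_i(e^{tJ_i}\zeta)\le0$ for all $t>0$. We claim that no regime is bad in case (a), and that at most one is bad in case (b). Write $x(t)$ for the position component of $e^{tJ_i}\zeta$.

In case (a), each $A_1(b_j-b_i)\cdot x(t)$ is a trigonometric polynomial with mean zero. If $i$ is bad, they all vanish identically. Differentiating at $t=0$ shows that $\xi$ and $\eta$ are orthogonal to all $A_1^n(b_j-b_i)$, $n\ge1$. These vectors span $\cK=\R^d$, a contradiction.

In case (b), let $E_i$ be the span of the eigenvectors of $A_i$ along which $\zeta$ has non-zero amplitude. Then $\xi,\eta\in E_i$. The frequencies are rationally independent, so $\{x(t):t>0\}$ is dense in a neighbourhood of $0$ in $E_i$. If $i$ is bad, each $A_j-A_i$, $j\neq i$, is therefore positive semidefinite on $E_i$. It is positive definite there because the minor is non-zero. If $j\ne i$ were also bad, $A_i-A_j$ would be positive definite on $E_j$. This is impossible, since $E_i\cap E_j\ne\{0\}$.

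By continuity and compactness, there are $T,\gamma_0>0$ with the following property. For each unit vector $\zeta$ and all $i$, with at most one exception in case (b), we have $F_i(e^{tJ_i}\zeta)\ge\gamma_0$ on a subset of $[0,T]$ of measure at least $\gamma_0$. Take $\zeta=z/|z|$ and note that $\Phi^i_t(z)=|z|e^{tJ_i}\zeta+O(1)$. At these times $U_i-\min_jU_j\ge\gamma_0|z|^p-C|z|^{p-1}$ and $|\Phi^i_t(z)|\le C|z|$, provided $|z|\geq1$. The lemma follows with $\gamma$ small and $\ell_0$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_time}]
In case (a), Lemma~\ref{lem_exposed} and \eqref{eq_rates} give $\int_0^T\q_i(\Phi^i_t(z))\der t\ge c$ for large $|z|$. For bounded $z$ this holds because $\q_i$ is positive and continuous. Adding up consecutive time intervals proves the claim.

Consider case (b), where $k\geq1$. Put $R=r_i(z)$ and order the coordinates in \eqref{eq_orbit} so that $CR\ge a_1\ge\dots\ge a_d$.

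\emph{Step 1: a box of phases on which $\q_i\ge c$.} If $k<d$, put $a=a_{k+1}$. By the definition of $k$ and the condition on minors, there are $j\ne i$ and a unit vector $u\in\mathrm{span}(e_1,\dots,e_{k+1})$ with $u\cdot(A_j-A_i)u<0$. We fix one such choice for each of the finitely many spans. If $k=d$, put $a=0$ and $u=0$, and take any $j\ne i$. In both cases, on the cube $\max_l|y_l-au_l|\le\beta(1+a)$ with $\beta\le1$,
\[
U_j-U_i\le-ca^2+C\beta(1+a)^2+C(1+a).
\]
For a small fixed $\beta$ the right-hand side is bounded above uniformly in $a$. By \eqref{eq_rates}, $\q_i\ge c$ on the cube.

Since $|au_l|\le a_l$ for all $l$, there is $\theta^*$ with $a_l\sin\theta_l^*=au_l$. We have $a_l\le CR$ for $l\le k$ and $a_l\le a$ for $l>k$. So, for a small fixed $\beta'$, the position lies in the cube whenever the $l$-th phase is within $w_l$ of $\theta^*_l$ for all $l$, where
\[
w_l=\beta'/R\quad(l\le k),\qquad w_l=\beta'\quad(l>k).
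\]

\emph{Step 2: the time spent in the box.} Fix a non-zero $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$. Let $\psi(\theta)=\prod_l\chi((\theta_l-\theta_l^*)/w_l)$, regarded as a function on the torus. Then $\q_i(\Phi^i_t(z))\ge c\,\psi(\theta+\omega t)$. Put
\[
\langle n\rangle=1+\max\{|n_1|/R,\dots,|n_k|/R,|n_{k+1}|,\dots,|n_d|\}.
\]
The Fourier coefficients of $\psi$ satisfy $\hat\psi(0)=cR^{-k}$ and $|\hat\psi(n)|\le C_N\hat\psi(0)\langle n\rangle^{-N}$ for every $N$. Also $\sum_n\langle n\rangle^{-d-1}\le CR^k$.

For $n\ne0$ we have $|n|\le CR\langle n\rangle$ and $\prod_l(1+|n_l|)\le2|n|R^{k-1}\langle n\rangle^{d-1}$. With $\tau=MR^k$, condition \eqref{eq_dio} therefore gives
\[
\tau|n\cdot\omega|\ge cMR^{1/2}\langle n\rangle^{-d}.
\]
Let $\hat\chi(s)=\int\chi(t)e^{\ii st}\der t$, and use $|\hat\chi(s)|\le C|s|^{-2k}$. With $N=2kd+d+1$,
\begin{align*}
\int\chi(t/\tau)\psi(\theta+\omega t)\der t&=\tau\sum_n\hat\psi(n)e^{\ii n\cdot\theta}\hat\chi(\tau n\cdot\omega)\\
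&\ge\tau\hat\psi(0)\Big(\hat\chi(0)-CM^{-2k}R^{-k}\sum_{n\neq0}\langle n\rangle^{-d-1}\Big)\ge cM\big(\hat\chi(0)-CM^{-2k}\big).
\end{align*}
For a large fixed $M$ we obtain $\int_{-\tau}^\tau\q_i(\Phi^i_t(z))\der t\ge1$ for all $z$. Applying this at $\Phi^i_\tau(z)$ proves the lemma with $C_1=2M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_weighted}]
Put
\[
Y=\int r^{-k}|f|^2\der\mu,\qquad Y_\q=\sum_i\int\q_i|f_i|^2\rho_i\der z .
\]
Both are finite. Integrate $(\rL-\ii\sigma)f=g-\rS f$ along the flow and use \eqref{eq_form}. For every $t>0$ and almost every $z$, with $z_s=\Phi^i_s(z)$, this gives
\begin{equation}\label{eq_transport}
|e^{-\ii\sigma t}f_i(z_t)-f_i(z)|^2\le2t\int_0^t|g_i(z_s)|^2\der s+2\int_0^t\q_i(z_s)\der s\int_0^tD_i(z_s)\der s .
\end{equation}
By Fubini's theorem, for almost every $z$ this holds for almost every $t$.

\emph{Step 1: reduction to $Y_\q$.} By Lemma~\ref{lem_time} there is $\tau(z)\le C_1r_i^k$ such that $\q_i(z_t)\der t$ is a probability measure on $[0,\tau(z)]$. Averaging \eqref{eq_transport} against it gives
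\[
|f_i(z)|^2\le C\int_0^{C_1r_i^k}\big(\q_i|f_i|^2+D_i+r_i^k|g_i|^2\big)(z_s)\der s .
\]
Multiply by $r_i^{-k}\one_{r_i\le R}\,\rho_i$ and integrate. The flow preserves $r_i$ and $\rho_i\der z$, and the region $r>R$ contributes at most $\|f\one_{r>R}\|^2$ to $Y$. Hence
\begin{equation}\label{eq_step1}
Y\le C(Y_\q+\Delta).
\end{equation}

\emph{Step 2: reduction to a ball.} Let $\ell\ge\ell_0$ be large; the constants in this step do not depend on it. Let $B_i$ be the set of $z$ with $|z|>\ell$ at which $i$ is exposed. If $|z|>\ell$ and $z\notin B_i$, then $z\in B_j$ for all $j\ne i$ by Lemma~\ref{lem_exposed}. At such points we use detailed balance in the form
\[
\q_{ij}|f_i|^2\rho_i\le2\q_{ij}|f_i-f_j|^2\rho_i+2\q_{ji}|f_j|^2\rho_j .
\]
The rates are bounded, so
\begin{equation}\label{eq_step2}
Y_\q\le C\Delta+C\int_{|z|\le\ell}|f|^2\der\mu+C\sum_i\int_{B_i}|f_i|^2\rho_i\der z .
\end{equation}
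For $z\in B_i$, average \eqref{eq_transport} over the times $t\le T$ with $z_t\in G_i$. This gives
\[
|f_i(z)|^2\le C\int_0^T\big(\one_{G_i}|f_i|^2+D_i+|g_i|^2\big)(z_s)\der s .
\]
These orbits stay in $\{|z|\ge c\ell\}$, and therefore
\[
\int_{B_i}|f_i|^2\rho_i\der z\le C\Delta+C\int_{G_i\cap\{|z|\ge c\ell\}}|f_i|^2\rho_i\der z .
\]
At a point of the last domain, let $j$ minimize $U_j(x)$. Then $j\neq i$, $\q_{ij}\ge\q_*/m$ and $\rho_i\le e^{-\gamma|z|}\rho_j$. Hence
\[
|f_i|^2\rho_i\le CD_i\rho_i+2e^{-\gamma|z|}|f_j|^2\rho_j .
\]
The last term of \eqref{eq_step2} is thus at most $C\Delta+CY\sup_{s\ge c\ell}(1+s)^ke^{-\gamma s}$. We fix $\ell$ so large that this multiple of $Y$ can be absorbed in \eqref{eq_step1}. Then
\begin{equation}\label{eq_ball}
Y\le C\Delta+C\int_{|z|\le\ell}|f|^2\der\mu .
\end{equation}

\emph{Step 3: a local Poincar\'e inequality.} We show that for every $\ell'$ there is $\alpha\in\mathbb C$ with
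\begin{equation}\label{eq_poincare}
\int_{|z|\le\ell'}|f-\alpha|^2\der\mu\le C_{\ell'}\Delta .
\end{equation}
On a compact set $K$, the functions $\rho_i$ and $\q_{ij}$ are bounded above and below. Thus $\int_K|f_i-f_1|^2\der z\le C_K\Delta$. The flows preserve Lebesgue measure and keep $K$ in a bounded set. Together with \eqref{eq_transport}, this gives
\[
\int_K|e^{-\ii\sigma t}f_1\circ\Phi^i_t-f_1|^2\der z\le C_K\Delta\qquad\text{for all $i$ and }0\le t\le1 .
\]
By Lemma~\ref{lem_alg}, Lemma~\ref{lem_local} applies at every $z_0$. Use the last bound successively along its sequence of regimes. The times add up to one, so
\[
\int_O|e^{-\ii\sigma}f_1\circ\Phi_{\mathbf t}-f_1|^2\der z\le C_{z_0}\Delta
\]
uniformly over the simplex, with a phase factor that does not depend on $\mathbf t$. Integrating in $\mathbf t$ gives
\[
\int_O\int_{O'}|e^{-\ii\sigma}f_1(z')-f_1(z)|^2\der z'\der z\le C_{z_0}\Delta .
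\]
By Jensen's inequality, $\int_O|f_1-\alpha_O|^2\der z\le C_{z_0}\Delta$ for a constant $\alpha_O$. Cover the ball $|z|\le\ell'$ by finitely many such sets $O$. The constants of overlapping sets differ by at most $C_{\ell'}\Delta^{1/2}$, and the ball is connected. This proves \eqref{eq_poincare}.

\emph{Step 4: the constant $\alpha$.} Take $\ell'\ge\ell$ with $\mu(|z|\le\ell')\ge1/2$. We have
\[
\alpha\,\mu(|z|\le\ell')=\mu(f)-\int_{|z|\le\ell'}(f-\alpha)\der\mu-\int_{|z|>\ell'}f\der\mu .
\]
By Cauchy--Schwarz, $|\alpha|^2\le C_{\ell'}\Delta+CY\int_{|z|>\ell'}r^k\der\mu$. With \eqref{eq_ball} and \eqref{eq_poincare}, we get
\[
Y\le C_{\ell'}\Delta+CY\int_{|z|>\ell'}r^k\der\mu ,
\]
where $C$ does not depend on $\ell'$. A large fixed $\ell'$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound]
Since $\delta_\lambda\le1$, we may assume $t\ge1$.

\emph{Case 1: $\lambda t\le t^{2/(k+2)}$.} Put $R=t^{1/(k+2)}$, so that $\lambda R^k\le1$. The operator
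\[
\mathcal Bf=\cA_\lambda f-\mu(f)-f\one_{r>R}
\]
is $\rL$ plus a bounded non-positive self-adjoint operator, so it generates a contraction semigroup. Let $\|f\|=1$, $h=(\mathcal B-\ii\sigma)f$ and $\varepsilon=\|h\|$. The real part of $\langle h,f\rangle$ gives
\[
\cE(f)+\lambda\langle f,(I-\cR)f\rangle+|\mu(f)|^2+\|f\one_{r>R}\|^2\le\varepsilon .
\]
In particular, $\|\lambda(I-\cR)f\|^2\le\lambda\varepsilon$. From $\mu(h)=-(1+\ii\sigma)\mu(f)-\mu(f\one_{r>R})$ we also get
\[
|\mu(f)|^2\le2\varepsilon^2+2\varepsilon\,\mu(r>R).
\]
In Lemma~\ref{lem_weighted} we have $g=h+\lambda(I-\cR)f+\mu(f)+f\one_{r>R}$, and the last term vanishes on $\{r\le R\}$. Since $\lambda R^k\le1$ and $R^k\mu(r>R)\le C$, it follows that $\Delta\le C(\varepsilon+R^k\varepsilon^2)$. Hence
\[
1=\|f\|^2\le R^k\int r^{-k}|f|^2\der\mu+\varepsilon\le C\big(R^k\varepsilon+(R^k\varepsilon)^2\big).
\]
Thus $\varepsilon\ge cR^{-k}$, and \eqref{eq_wei} gives $\|e^{t\mathcal B}\|\le Ce^{-ctR^{-k}}$.

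Now let $|f|\le1$ and $u_s=P_sf-\mu(f)$. Then $\mu(u_s)=0$ and $|u_s|\le2$. Duhamel's formula reads
\[
u_t=e^{t\mathcal B}u_0+\int_0^te^{(t-s)\mathcal B}(u_s\one_{r>R})\der s .
\]
Therefore $\delta_\lambda(t)\le Ce^{-ctR^{-k}}+Cte^{-R^2/4}\le C\exp(-ct^{2/(k+2)})$.

\emph{Case 2: $\lambda t>t^{2/(k+2)}$.} It suffices to prove $\delta_\lambda(t)\le Ce^{-c\lambda t}$, the analogue of the known small-$\lambda$ rate of RHMC \cite{LW22}. Let $\mu(f)=0$, $\|f\|=1$ and $\varepsilon=\|(\cA_\lambda-\ii\sigma)f\|$. Taking the real part as before gives
\[
\cE(f)\le\varepsilon,\qquad\|f-\Pi_vf\|^2\le C\varepsilon/\lambda,\qquad\|(\rL-\ii\sigma)f\|^2\le C(\varepsilon+\varepsilon^2).
\]
Write $f=\bar f+\tilde f$, where $\bar f$ is the conditional mean given the regime. This decomposition commutes with $e^{t\rL}$ and $\Pi_v$.

Fix $t_0>0$ with $t_0\omega_l<\pi/2$ for all frequencies of all regimes. In each regime the pairs $(y_l(0),y_l(t_0))$ are independent and Gaussian, with correlations $\cos(\omega_lt_0)\le\kappa<1$. Expanding in Hermite polynomials gives $\|\Pi_ve^{t_0\rL}\Pi_v\tilde f\|\le\kappa\|\tilde f\|$. Hence
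\begin{align*}
\|\tilde f\|&\le\|\Pi_ve^{t_0\rL}\tilde f\|+t_0\|(\rL-\ii\sigma)f\|+\|f-\Pi_vf\|\\
&\le\kappa\|\tilde f\|+t_0\|(\rL-\ii\sigma)f\|+2\|f-\Pi_vf\| .
\end{align*}
The function $\bar f$ depends only on the regime and has mean zero, so $\|\bar f\|^2\le C\cE(\bar f)\le C(\cE(f)+\|\tilde f\|^2)$. Altogether $1\le C(\varepsilon/\lambda+\varepsilon^2)$, which gives $\varepsilon\ge c\lambda$. Apply \eqref{eq_wei} on the functions of mean zero.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $B\subset\R^{2d}\times\{i\}$ be invariant under $\Phi^i$, with $\mu(B)>0$, and let $\bar\q$ be the mean of $\q_i$ under $\mu(\cdot\,|B)$. Start the process from $\mu(\cdot\,|B)$. By Jensen's inequality, there is neither a switch nor a refreshment up to time $t$ with probability at least $e^{-(\lambda+\bar\q)t}$. Hence
\begin{equation}\label{eq_lower}
\delta_\lambda(t)\ge\langle\one_B,P_t\one_B-\mu(B)\rangle\ge\mu(B)\big(e^{-(\lambda+\bar\q)t}-\mu(B)\big).
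\end{equation}
Take $i$ and $E$ as in \eqref{eq_k} with $\dim E=k$, and an eigenbasis of $A_i$ whose first $k$ vectors span $E$. For $R\ge1$, define $B$ by $R\le a_l\le2R$ for $l\le\max(k,1)$ and $a_l\le1$ for the other $l$. Given the regime, the amplitudes and phases are independent, the phases are uniform, and the variables $\omega_l^2a_l^2/2$ are standard exponential. So
\begin{equation}\label{eq_mass}
ce^{-CR^2}\le\mu(B)\le Ce^{-cR^2}.
\end{equation}
If $k\ge1$, then $U_j-U_i\ge c\sum_{l\le k}y_l^2-C$ on $B$ for all $j\ne i$. By \eqref{eq_rates},
\[
\bar\q\le C\Big(\int_0^{2\pi}e^{-cR^2\sin^2\theta}\der\theta\Big)^k\le CR^{-k}.
\]
For $k=0$ this bound is trivial. Choose $R^2=M(1+\lambda t+t^{2/(k+2)})$ with $M\ge1$. Then $(\lambda+\bar\q)t\le CR^2/M$. For a large fixed $M$ we have $\mu(B)\le\frac12e^{-CR^2/M}$, and \eqref{eq_lower} gives $\delta_\lambda(t)\ge ce^{-CR^2}$.
\end{proof}

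\subsection{Proofs of Corollary~\ref{cor_two} and Proposition~\ref{prop_poly}}

\begin{proof}[Proof of Corollary~\ref{cor_two}]
Sufficiency is case (a) of Theorem~\ref{thm_rate}. Conversely, exponential decay and the lower bound force $k=0$. Put $N=A_2-A_1$. Then the diagonal entries of $N$ are non-positive in an eigenbasis of $A_1$ and non-negative in an eigenbasis of $A_2$. Both diagonals add up to $\tr N$, so both vanish. Hence $\tr N^2=\tr(A_2N)-\tr(A_1N)=0$, and $A_1=A_2$. Now $\cJ=\{0\}$, and Theorem~\ref{thm_erg} requires $\cK=\R^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_poly}]
Let $B$ be the set of states $(z,1)$ whose $\Phi^1$-orbit stays in $R\le|x-b_1|\le2R$. For $R=1$ it is bounded and contains a neighbourhood of a circular orbit. For general $R$ it is a dilation of that set about $(b_1,0)$, so \eqref{eq_mass} holds. By \eqref{eq_rates}, $\q_1\le Ce^{-cR^2}$ on $B$. Apply \eqref{eq_lower} with $R^2=M\log(2+t)$ and $M$ large.
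\end{proof}

\section{Illustration}

We evaluate the criteria for the mixture used in the experiments of \cite{Tre25,Sha26}. It has $d=m=2$, $b_1-b_2=(3,2)$ and covariances
\[
\Sigma_1=\begin{pmatrix}2&0.1\\0.1&0.5\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}1&-0.1\\-0.1&1\end{pmatrix},\qquad\text{so}\qquad A_2-A_1=\frac1{0.99}\begin{pmatrix}0.5&0.2\\0.2&-1\end{pmatrix}.
\]
The eigenvectors of $A_2$ are $(1,\pm1)$. Those of $A_1$ are $(1,s)$ and $(-s,1)$, with $s=(\sqrt{229}-15)/2\approx0.066$. The vector $(3,2)$ is parallel to none of them, so $\cK=\R^2$. The matrix $A_2-A_1$ has negative determinant. Its quadratic form is positive at $(1,s)$ and negative at the other three eigenvectors. Thus all the minors are non-zero and $k=1$.

The frequency ratio $\varrho$ of component $i$ satisfies $\varrho+\varrho^{-1}=\tr\Sigma_i/\sqrt{0.99}$, so it is an irrational algebraic number. Roth's theorem gives $|n\cdot\omega|\ge c|n|^{-3/2}$, which is \eqref{eq_dio} when $|n_1|$ and $|n_2|$ are comparable. Otherwise $|n\cdot\omega|\ge c|n|$. So Theorem~\ref{thm_rate} applies. Table~\ref{tab} gives the result, together with four variants that have the same means.

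\begin{table}[ht]
\centering
\caption{Behaviour without refreshment when $b_1-b_2=(3,2)$.}\label{tab}
\begin{tabular}{lcll}
\toprule
Covariances & $k$ & $\delta_0(t)$ as $t\to\infty$ & Source\\
\midrule
$\Sigma_1,\ \Sigma_1$ & 0 & $\exp(-\Theta(t))$ & Theorem~\ref{thm_rate}\\
$\Sigma_1,\ \Sigma_2$ & 1 & $\exp(-\Theta(t^{2/3}))$ & Theorem~\ref{thm_rate}\\
$\Sigma_1,\ \Sigma_2/4$ & 2 & $\exp(-\Theta(t^{1/2}))$ & Theorem~\ref{thm_rate}\\
$I,\ I/4$ & 2 & ergodic, but $\delta_0(t)\ge ct^{-C}$ & Theorem~\ref{thm_erg}, Proposition~\ref{prop_poly}\\
$I,\ I$ & 0 & not ergodic & Theorem~\ref{thm_erg}\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

We have shown that regime switching can replace velocity refreshment. Among Gaussian mixtures we have identified exactly when it does. For almost all of them we have found the rate, and the way it crosses over to exponential decay as refreshment is added. Several questions remain.
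\begin{itemize}
\item[(i)] Theorem~\ref{thm_rate} concerns warm starts. Its constants come partly from compactness, so it gives no information on the dependence on the dimension or on the separation of the modes.
\item[(ii)] For resonant mixtures with unequal covariances we have only lower bounds on the rate. The exact order of decay in Proposition~\ref{prop_poly} is open.
\item[(iii)] Our results are for the continuous-time process, which for Gaussian mixtures can be simulated exactly by thinning. At $\lambda=0$ the splitting schemes of \cite{Sha26} have finitely supported transition kernels, so their analysis would need a substitute for Lemma~\ref{lem_local}.
\end{itemize}

\end{document}
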